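# Tight lower bounds for incremental covering with unit costs and for incremental k-MST in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Nagarajan, Rajaraman, and Williamson showed that the incremental $k$-vertex cover, $k$-set cover, and $k$-MST problems have $4$-competitive deterministic solutions and $e$-competitive randomized ones. With arbitrary costs, single expensive items force these constants. We determine how far they can be improved when no single item matters and running time is unrestricted.

For unweighted $k$-vertex cover, the best deterministic ratio is exactly $2$, even on simple bipartite graphs. For unit-cost $k$-set cover in which each element lies in at most $f$ sets, the best ratio is $4-\Theta(2^{-f})$ deterministically and $e-\Theta(e^{-f})$ with randomization. For rooted $k$-MST in the Euclidean plane, the best randomized ratio is exactly $e$. If an additive term proportional to the diameter is allowed, then $e$ is also the infimum of the deterministic ratios in the plane. All lower bounds are unconditional.

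## 1 Introduction

### 1.1 Incremental problems with small items

A city is placing identical cameras at road junctions, and each camera watches the roads that meet there. The council will raise the number of roads to be watched from year to year, and a camera cannot be moved. How many more cameras must the city buy than it would need if it could start afresh each year?

This is the unweighted *incremental $k$-vertex cover problem*. A solution is an ordering of the vertices. It is *$\rho$-competitive* if, for every $k$, its shortest prefix covering $k$ edges is at most $\rho$ times as large as the smallest vertex set covering $k$ edges.

Lin, Nagarajan, Rajaraman, and Williamson [13] gave a general method for such problems: take the union of optimal solutions whose costs grow geometrically. For $k$-vertex cover, $k$-set cover, and $k$-MST it gives ratio $4$, or $e$ with randomization. They close by observing that a primal-dual algorithm achieves ratio $2$ for unweighted vertex cover, and they leave the best achievable ratios open.

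With arbitrary costs, the answer follows from *online bidding*. There one pays for successive bids until some bid reaches an unknown threshold, and the optimal ratios are $4$ and $e$ [5]. Take disjoint sets, where set $j$ has cost $j$ and $2^j$ elements. Covering $2^j$ elements requires a set of index at least $j$, so an ordering is a bidding strategy. Clusters at the leaves of a star do the same for $k$-MST.

In these examples a single item costs as much as the entire optimum. They say nothing about the city, whose purchases are all small, and the ratio $2$ shows that the answer can then change. That case is our subject.

### 1.2 Our contribution

We prove three lower bounds, together with upper bounds that show them to be tight. Table 1 summarizes the results.

| Problem | Upper bound in [13]: Det, Rand | Best ratio: Det | Best ratio: Rand |
|---|---|---|---|
| Unweighted $k$-vertex cover | $2,\ 2$ | $2$ | in $[\frac{e}{e-1},2]$ |
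| Unit-cost $k$-set cover, frequency $f$ | $4,\ e$ | $4-\Theta(2^{-f})$ | $e-\Theta(e^{-f})$ |
| Rooted $k$-MST in the plane | $4,\ e$ | $e^{\,*}$ | $e$ |

*Table 1: The last two columns give the infimum of the achievable ratios, with unrestricted running time. The starred entry allows an additive term proportional to the diameter. The other entries hold with or without an additive term.*

First, the ratio $2$ for unweighted vertex cover cannot be improved by any deterministic algorithm, however slow (Theorem 3.1).

Second, we determine how the ratio depends on the *frequency* $f$, the largest number of sets that contain one element. Let $\rho_f$ and $\bar\rho_f$ be the best deterministic and randomized ratios for unit costs. Theorems 3.2 and 4.2 give

$$4-2^{120-f}\le\rho_f\le 4-2^{-f-1},\qquad e-e^{119-f}\le\bar\rho_f\le e-e^{-f}/8 .$$

Thus the constants of [13] can be improved for every $f$, but only by an exponentially small amount, and we identify the base of the exponential. We have not optimized the constant factors, and the lower bounds are informative only for $f$ above $118$.

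The difficulty in the lower bound is that bounded frequency forces the optimal solutions for different $k$ to overlap, and an ordering can exploit overlap. We construct a measure on intervals for which these overlaps are almost worthless. The upper bound shows that some overlap can always be exploited within any $f+1$ consecutive doubling steps.

Third, the randomized ratio $e$ for $k$-MST is optimal already in the Euclidean plane, even with an additive term proportional to the diameter (Theorem 3.3). With such a term, ratio $e+\epsilon$ can be achieved in the plane without randomization (Theorem 4.3).

The algorithms of Theorems 4.2 and 4.3 use exact offline optima, and we do not claim that they run in polynomial time.

### 1.3 Related work

The best unconditional lower bound that we know to have been published for incremental $k$-vertex cover is the golden ratio, due to Dai [6]. The conditional hardness of vertex cover [11] gives a bound of $2$, but only against polynomial-time algorithms.

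Chrobak, Kenyon, Noga, and Young [5] transfer the online bidding bounds to size-competitive incremental medians, using a product construction and rapidly decreasing perturbations. Our reduction in Section 2.2 builds on this idea. In their instance each customer is adjacent to one facility per threshold, so the analogue of the frequency is unbounded. They also derandomize the fractional version of their problem. Section 4.3 can be viewed as an integral counterpart for trees in the plane.

Wang and Wong [14] treat online vertex cover as a generalization of ski rental, whose randomized ratio $e/(e-1)$ is due to Karlin et al. [10]. Section 3.1 uses this connection. Baligács et al. [3] study vertex cover when edges arrive in a known order, and show that the fractional ratio on forests is $3/2$. Our staged instances are a weighted hypergraph version of their model. In the problems of [13] no order is prescribed, so we have to force one.

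Recursive refinement of paths is familiar from lower bounds for online Steiner trees [1, 9]. Those arguments rely on an unknown future, whereas here the whole instance is known. The rectangle partition in Section 4.3 is in the style of Arora [2]. The cost of incrementality has recently been studied for $k$-center [12] and for submodular maximization [4]. The latter work approximates the benefit rather than the cost.

## 2 A general framework for lower bounds

### 2.1 Problem definitions

A *covering instance of frequency $f$* is a finite family of unit-cost sets in which every element belongs to between $1$ and $f$ sets. Unweighted vertex cover has frequency $2$. For a subfamily $S$, let $\mathsf{cov}(S)$ be its union and let $\mathsf{ben}(S)=|\mathsf{cov}(S)|$. Let $\mathsf{Opt}(k)$ be the least $|S|$ with $\mathsf{ben}(S)\ge k$. An incremental solution is an ordering of the sets, and $\mathsf{cost}(k)$ is the length of its shortest prefix of benefit at least $k$.

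A *planar $k$-MST instance* is a finite set of points in the Euclidean plane, one of which is the root. All edges join input points, and $w(G)$ denotes the total length of a graph $G$. A tree is *rooted* if it contains the root, and $\mathsf{Opt}(k)$ is the least length of a rooted tree on $k$ points. As in [13], an incremental solution is a sequence of edges whose first $k-1$ members form a rooted tree, for every $k$. The length of this tree is $\mathsf{cost}(k)$.

**Definition 2.1.** A class of instances *admits ratio $\rho$ with an additive term* if there is a constant $c$ such that every instance in the class has an incremental solution with
$$\mathsf{cost}(k)\le\rho\,\mathsf{Opt}(k)+c\Delta\qquad\text{for all }k.$$
Here $\Delta=1$ for covering, and $\Delta$ is the diameter for $k$-MST. For a *randomized ratio*, the solution is random and the left side is replaced by its expectation. A solution satisfying the inequality with $c=0$ is *$\rho$-competitive*.

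### 2.2 A generic reduction

A *staged instance of rank $f$* consists of a finite vertex set $V$ with positive weights $w$, and families $E_1,\dots,E_M$ of edges. Each edge is a nonempty set of at most $f$ vertices. A *$t$-cover* is a vertex set that meets every edge in $E_1\cup\dots\cup E_t$. A *chain* is a sequence $C_1\subseteq\dots\subseteq C_M$ in which each $C_t$ is a $t$-cover.

**Lemma 2.1.** *For every staged instance of rank $f$ and every integer $N\ge1$, there are a covering instance of frequency $f$ and targets $k_1\le\dots\le k_M$ with the following properties.*

1. *$\mathsf{Opt}(k_t)\le Nw(C)+|V|$ for every $t$-cover $C$.*
2. *Every ordering determines a chain with $Nw(C_t)\le\mathsf{cost}(k_t)$ for all $t$.*

*Proof.* Replace each vertex $v$ by $\lceil Nw(v)\rceil$ sets, called its copies. For each edge of $E_t$ and each choice of one copy of each of its vertices, create $m_t$ elements of *stage* $t$ that lie in exactly the chosen copies. Choose $m_M,\dots,m_1$ in this order, so that $m_t$ exceeds the number of elements of later stages. Let $k_t$ be the number of elements of stage at most $t$.

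The copies of a $t$-cover cover all these elements, which proves (1).

A prefix of benefit at least $k_t$ misses fewer than $m_s$ elements, for each $s\le t$. It therefore misses no element of stage at most $t$. Let $C_t$ consist of the vertices all of whose copies lie in the shortest such prefix. If an edge of stage at most $t$ avoided $C_t$, choosing an absent copy of each of its vertices would give a missed element. This proves (2). □

The device of rapidly decreasing multiplicities is common to all three applications below.

## 3 Applications

### 3.1 The incremental k-vertex cover problem

Lemma 2.1 produces parallel edges. To obtain a simple graph, we replace decreasing multiplicities by decreasing densities.

**Theorem 3.1.** *Unweighted $k$-vertex cover on simple bipartite graphs admits no deterministic ratio below $2$ and no randomized ratio below $e/(e-1)$, even with an additive term.*

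*Proof.* Fix an integer $m\ge2$ and $\epsilon\in(0,1)$, and let $p=\epsilon^2/(10m)$. Take a set $A$ of $mN$ vertices and sets $B_1,\dots,B_{2m}$ of $N$ vertices each. Join each pair in $A\times B_j$ independently with probability $p^j$, and call the resulting edge set $E_j$.

For large $N$, there is an outcome in which the following hold for every $j$:

- $|E_j|\le2p^jmN^2$;
- any subsets of $A$ and of $B_j$, each of size at least $\epsilon N$, span at least $p^j\epsilon^2N^2/2$ edges.

Indeed, these are $2^{O(N)}$ conditions, and by the Chernoff bound each fails with probability $e^{-\Omega(N^2)}$.

Let $k_j=|E_1|+\dots+|E_j|$. Then $\mathsf{Opt}(k_j)\le N\min(j,m)$. Given an ordering, let $P_j$ be its shortest prefix covering $k_j$ edges. The number of edges it misses is at most
$$\sum_{i>j}|E_i|\le4p^{j+1}mN^2<p^j\epsilon^2N^2/2 .$$
Hence, if $P_j$ omits at least $\epsilon N$ vertices of $A$, it omits fewer than $\epsilon N$ vertices of each of $B_1,\dots,B_j$.

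Let $J$ be the first $j$ for which $P_j$ omits fewer than $\epsilon N$ vertices of $A$, with $J=2m+1$ if there is none. Then $|P_j|\ge(1-\epsilon)N\,r(J,j)$, where
$$r(J,j)=\begin{cases}j&\text{if }j<J,\\ J-1+m&\text{if }j\ge J.\end{cases}$$
This is the cost function of ski rental, and we recall its two lower bounds.

In the deterministic case, $j=\min(J,2m)$ gives $r(J,j)\ge(2-1/m)\min(j,m)$.

In the randomized case, let $q=1-1/m$. Draw $j$ from $\{1,\dots,m-1,2m\}$ so that $\Pr[j\ge i]=q^{i-1}$ for $i\le m$. For each $J\le m$, the expectation of $r(J,j)$ is $\sum_{i=1}^{J-1}q^{i-1}+mq^{J-1}=m$. No $J>m$ does better than $J=m$ on these values of $j$. The expectation of $\min(j,m)$ is $m(1-q^m)$.

A guarantee $\rho\,\mathsf{Opt}(k)+c$ therefore forces $(\rho+c/N)/(1-\epsilon)$ to be at least $2-1/m$ in the first case, and at least $1/(1-q^m)$ in the second. Let $N\to\infty$, then $\epsilon\to0$, then $m\to\infty$. □

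### 3.2 The incremental k-set cover problem

We build a staged instance whose vertices are intervals of stages. The intervals containing $t$ will form a $t$-cover $O_t$ of weight about $t$. There are two competing requirements. The intervals must be long, so that $f$ of them can span all the remaining stages. They must also be short, so that owning $O_x$ is of little help in buying $O_y$.

#### 3.2.1 The construction

The deterministic and randomized cases differ only in three parameters.

| | $\beta$ | $h(u)$ on $[1/\beta,1]$ | $\kappa(r)$ |
|---|---|---|---|
| Deterministic | $2$ | $8$ | $4(1-1/r)$ |
| Randomized | $e$ | $e/u$ | $e\ln r$ |

Write $z_+=\max(z,0)$. Direct integration gives
$$\int_{1/\beta}^1(1-ur)_+\,h(u)\,du=r-\kappa(r)\qquad(1\le r\le\beta).$$
For $r\ge\beta$ the integral vanishes, while $r-\kappa(r)\ge0$.

Let $\nu$ be the measure obtained from $h(u)\,du$ by moving all the mass on $[3/4,1]$ to its barycenter. Since $h$ is non-increasing, $\nu$ is supported on $[1/\beta,7/8]$. By Jensen's inequality,
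$$\int(1-ur)_+\,d\nu(u)\le r-\kappa(r)\quad(r\ge1),\qquad\int(1-u)\,d\nu(u)=1.\tag{3.1}$$

Fix $f\ge118$ and let $\epsilon=\beta^{118-f}\le1$. Define a measure on intervals with two parts:

- bounded intervals $[a,a/u]$, where $a>0$ and $u$ lies in the support of $\nu$, with measure $da\,d\nu(u)$;
- rays $[a,\infty)$, where $a>0$, with measure $\epsilon\,da$.

For $x\le y$, the bounded intervals containing both $x$ and $y$ have measure
$$F(x,y)=\int(x-uy)_+\,d\nu(u).$$
The density of $\nu$ on $[1/\beta,3/4]$ is at least $2$, and $\beta^3<21$. Hence, for $4x/3\le y\le\beta x$,
$$F(x,y)\ge2\int_{1/\beta}^{x/y}(x-uy)\,du=\frac{(\beta x-y)^2}{\beta^2y}\ge\frac{(\beta x-y)^2}{21x}.\tag{3.2}$$

Fix a large integer $M$. The *trace* of an interval is its intersection with $\{1,\dots,M\}$. The weight of a nonempty trace is the measure of the intervals having that trace. The vertices of our instance are the nonempty traces of positive weight. The family $E_t$ consists of all sets of at most $f$ vertices whose union contains $\{t,\dots,M\}$.

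Let $O_t$ be the set of vertices containing $t$. For integers $1\le x<y\le M$, let $O_{x,y}$ be the set of $v\in O_y$ with $\min v>x$.

**Lemma 3.1.** *The instance has the following properties.*

1. *$O_t$ is a $t$-cover of weight $(1+\epsilon)t$.*
2. *$w(O_{x,y})\ge x\,\kappa(y/x)$.*
3. *The vertices $v$ with $\min v\le x$ have total weight at most $5x$.*

*Proof.* Every edge of stage at most $t$ has a vertex containing $t$, and $F(t,t)=t$ by (3.1). This gives (1).

The bounded intervals containing $y$ but not $x$ have measure $y-F(x,y)$, which is at least $x\kappa(y/x)$ by (3.1). This gives (2).

The total mass of $\nu$ is $4$ or $e$. So the intervals with left endpoint at most $x$ have measure at most $(4+\epsilon)x$, which gives (3). □

The next lemma says that the sets $O_s$ are essentially the only affordable covers.

**Lemma 3.2.** *Every $t$-cover $C$ with $w(C)\le16t$ contains $O_s$ for some $s\in\{t,\dots,M\}$.*

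*Proof.* Suppose not. Call an interval *free* if its trace is a vertex outside $C$. We cover $\{t,\dots,M\}$ by at most $f$ free intervals. Their traces then form an edge of $E_t$ that avoids $C$, a contradiction.

*The near stages.* By assumption, each integer in $[t,\min(1600t,M)]$ lies in a free interval. Take a minimal family $I_1,\dots,I_n$ of free intervals covering these integers. Each $I_i$ contains such an integer $p_i$ that lies in no other member, and we number the intervals so that $p_1<\dots<p_n$.

For $1<i<n$, the interval $I_i$ lies strictly between $p_{i-1}$ and $p_{i+1}$. Its endpoints have ratio at least $8/7$, so $p_{i+1}\ge(8/7)p_{i-1}$. Since $(8/7)^{56}>1600$, we get $n\le112$.

*The distant stages.* Any measurable collection of intervals that meet $\{1,\dots,M\}$ and have total measure above $16t$ includes a free one. Define
$$x_0=1600t,\qquad x_{i+1}=\big\lfloor\beta x_i-20\sqrt{tx_i}\big\rfloor,\qquad z_i=\sqrt{x_i/t}.$$
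If $z_i\ge40$, then
$$z_{i+1}^2\ge\beta z_i^2-21z_i\ge(\sqrt\beta\,z_i-15)^2 .$$
The first inequality gives $x_{i+1}\ge4x_i/3$. Together, the two give $z_{i+1}-39\ge\sqrt\beta\,(z_i-39)$. Since $z_0=40$, induction shows that $z_i\ge40$ and $x_i\ge\beta^it$ for all $i$.

By (3.2), $F(x_i,x_{i+1})\ge400t/21>16t$. So whenever $x_i<M$, some free interval contains $[x_i,x_{i+1}]$. Use these intervals for $i=0,\dots,f-114$, stopping if $M$ is reached.

*The remaining stages.* If $x_{f-113}<M$, the rays containing $x_{f-113}$ have measure
$$\epsilon x_{f-113}\ge\beta^5t>16t,$$
so one of them is free.

In total we have used at most $112+(f-113)+1=f$ intervals. □

#### 3.2.2 Lower bounds for chains

**Lemma 3.3.** *Let $\beta=2$ and $\lambda<4$. If $M$ is large enough, no chain satisfies $w(C_t)\le\lambda t$ for all $t$.*

*Proof.* Fix $\lambda'\in(\lambda,4)$ and an integer $x_0\ge1$ such that $\lambda(x+1)\le\lambda'x$ for all $x\ge x_0$. Suppose that $M>x_0$ and that such a chain exists.

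As long as $x_i<M$, Lemma 3.2 gives an integer $x_{i+1}>x_i$ with $O_{x_{i+1}}\subseteq C_{x_i+1}$. Comparing weights shows that $x_{i+1}\le4x_i$. The sequence ends at some $x_n=M$.

Put $S_i=\sum_{j<i}4x_j(1-x_j/x_{j+1})$. The sets $O_{x_j,x_{j+1}}$ for $j\le i$ are disjoint subsets of $C_{x_i+1}$. By Lemma 3.1(2), $S_{i+1}\le\lambda'x_i$. Therefore
$$\frac{S_{i+1}}{x_{i+1}}-\frac{S_i}{x_i}=\Big(4-\frac{S_{i+1}}{x_i}\Big)\Big(1-\frac{x_i}{x_{i+1}}\Big)\ge\frac{4-\lambda'}{4}\ln\frac{x_{i+1}}{x_i},$$
where we used $1-1/r\ge(\ln r)/4$ for $1\le r\le4$. Summing over $i$ gives
$$4>\frac{S_n}{x_n}\ge\frac{4-\lambda'}4\ln\frac M{x_0},$$
which is false for large $M$. □

**Lemma 3.4.** *Let $\beta=e$ and $\lambda<e$. If $M$ is large enough, no random chain satisfies $E[w(C_t)]\le\lambda t$ for all $t$.*

*Proof.* Extend each chain by setting $C_t=C_M$ for $t>M$, and let
$$\Phi=\sum_{t\ge2}\frac{w(C_t)}{t(t-1)}.$$
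A random chain as in the statement has $E[\Phi]\le\lambda(\ln M+2)$. It thus suffices to show that $\Phi\ge e\ln M$ for every chain.

View $\Phi$ as a sum over the pairs $(v,t)$ with $v\in C_t$, where a pair has value $w(v)/(t(t-1))$. Start at $x=1$. While $x<M$, move from $x$ to an integer $y>x$ and collect pairs as follows.

- If $w(C_{x+1})\le16(x+1)$, Lemma 3.2 gives $y>x$ with $O_y\subseteq C_{x+1}$. Collect the pairs with $v\in O_{x,y}$ and $t>x$. Their value is $w(O_{x,y})/x\ge e\ln(y/x)$.
- Otherwise let $y=2x$. Collect the pairs with $v\in C_{x+1}$, $\min v>2x$, and $x<t\le2x$. By Lemma 3.1(3), these vertices weigh at least $6x$. The pairs thus have value at least $3>e\ln(y/x)$.

In both cases every collected pair satisfies $x<\min(t,\min v)\le y$, so no pair is collected twice. The collected values sum to at least $e\ln M$. □

**Theorem 3.2.** *Unit-cost $k$-set cover of frequency $f$ admits no deterministic ratio below $4-2^{120-f}$ and no randomized ratio below $e-e^{119-f}$, even with an additive term.*

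*Proof.* For $f<118$ there is nothing to prove. Otherwise, suppose that ratio $\rho$ is admitted with additive constant $c$. Lemmas 2.1 and 3.1(1) give a chain in which $C_t$ has (expected) weight at most
$$\rho(1+\epsilon)t+(\rho|V|+c)/N .$$
For any $M$ and any $\lambda>\rho(1+\epsilon)$, this is at most $\lambda t$ once $N$ is large. Lemmas 3.3 and 3.4 now give $\rho\ge4/(1+\epsilon)\ge4-4\epsilon$ and $\rho\ge e/(1+\epsilon)\ge e-e\epsilon$, respectively. □

### 3.3 The incremental k-MST problem in the plane

Here the bids are successively finer zigzag curves. A tree that follows a fine curve also serves the points on the coarser ones, but not conversely.

Fix $g\in(1,2]$, a number $\gamma>0$ with $1-4\gamma\ge1/g$, and an integer $L$. Choose $\eta\in(0,1)$ with $(1-\eta)^L\ge1/g$. For $j=0,\dots,L$ we construct a finite family $\Sigma_j$ of disjoint closed segments of equal length, and a finite set $K_j$ of *sites*. The family $\Sigma_0$ is a single unit segment. Given $\Sigma_j$, proceed as follows.

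1. Let $s_j\in(0,1]$ be a lower bound on the distance from a segment of $\Sigma_j$ to any other segment of $\Sigma_j$ and to any site in $K_0\cup\dots\cup K_{j-1}$.
2. Cut the segments into pieces of a common length $\ell_j\le\gamma s_j$, with $\ell_j\le\ell_{j-1}/2$ if $j\ge1$. Let $K_j$ be the set of endpoints of the pieces.
3. If $j<L$, erect on each piece an isosceles triangle whose two legs have total length $g\ell_j$. The middle $1-\eta$ fraction of each leg becomes a segment of $\Sigma_{j+1}$, a *child* of the segment containing the piece.

The children of a segment lie off that segment and have disjoint projections onto it. They lie within distance $\ell_j\le s_j/8$ of it. Hence step 1 is again possible for $j+1$.

The total length of $\Sigma_j$ is $g^j(1-\eta)^j\ge g^{j-1}$. On the other hand, repeatedly replacing pieces by their two legs gives a path of length at most $g^j$ through $K_0\cup\dots\cup K_j$.

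A site *descends from* $\sigma\in\Sigma_j$ if it lies in $K_j\cap\sigma$ or descends from a child of $\sigma$. For such a site $p$, define $\pi_j(p)\in\sigma$ as follows. If $p\in K_j$, then $\pi_j(p)=p$. Otherwise $\pi_j(p)$ is the orthogonal projection of $\pi_{j+1}(p)$ onto $\sigma$. Then
$$|p-\pi_j(p)|\le\ell_j+\ell_{j+1}+\dots\le2\ell_j .$$
The *depth* $d(pq)$ of an edge between two sites is the largest $j$ such that both descend from the same segment of $\Sigma_j$.

**Lemma 3.5.** *If $G$ is a connected multigraph on a set of sites that includes $K_j$, then*
$$1\le g^2\sum_{pq\in G:\ d(pq)\ge j}|p-q|\,g^{-d(pq)}+4\gamma g^{1-j}w(G).$$

*Proof.* Consider an edge $pq$ of depth $d$. We first show that $|\pi_d(p)-\pi_d(q)|\le g|p-q|$. This is clear if both ends lie in $K_d$. Otherwise, replace each end outside $K_d$ by its image under $\pi_{d+1}$, obtaining points $p'$ and $q'$. They are at distance at least $s_{d+1}$, so
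$$|p-q|\ge|p'-q'|-4\ell_{d+1}\ge(1-4\gamma)|p'-q'|\ge|\pi_d(p)-\pi_d(q)|/g .$$
Projecting a child onto its parent divides lengths by $g$. Hence, if $d\ge j$,
$$|\pi_j(p)-\pi_j(q)|\le g^{j-d+1}|p-q|.\tag{3.3}$$

For $\sigma\in\Sigma_j$, let $c_\sigma$ be the number of components of the subgraph of $G$ induced on the descendants of $\sigma$. If a component contains $n$ sites of $K_j$, its edges have total projected length at least $(n-1)\ell_j$ under $\pi_j$. So the whole induced subgraph has projected length at least $|\sigma|-(c_\sigma-1)\ell_j$.

If $c_\sigma\ge2$, each component is incident to an edge that leaves the descendants of $\sigma$. Such an edge has length at least $s_j-4\ell_j\ge s_j/2$, and it is counted for at most two components in total. Hence $\sum_\sigma(c_\sigma-1)\le4w(G)/s_j$.

The edges of depth at least $j$ therefore have total projected length at least $g^{j-1}-4\gamma w(G)$. Apply (3.3) and divide by $g^{j-1}$. □

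**Theorem 3.3.** *Rooted $k$-MST in the Euclidean plane admits no ratio below $e$, even with randomization and an additive term.*

*Proof.* Suppose that it admits a ratio $\rho<e$ with additive constant $c$, and put $c'=\rho+3c+1$. Choose $g$, and then $\gamma$, so that
$$g^3\rho/e+4\gamma g(\rho+c')<1.\tag{3.4}$$

Place $m_j$ points at each site of $K_j$, where $m_j$ exceeds the total number of points at later levels. Take a point at a site of $K_0$ as the root, and let $k_j$ be the number of points at levels at most $j$. Every tree on $k_j$ points visits all sites of $K_j$.

Perturb the points to make them distinct, so slightly that no tree changes its length by more than $1$ and the diameter is at most $3$. Then $\mathsf{Opt}(k_j)\le g^j+1$.

Take the assumed random solution, and move the points back to their sites. Its trees on $k_0,\dots,k_L$ points become connected multigraphs $G_0\subseteq\dots\subseteq G_L$ on the sites, with loops discarded. They satisfy $E[w(G_j)]\le\rho g^j+c'$.

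Apply Lemma 3.5 to each $G_j$ and sum over $j$. An edge of depth $d$ that first appears in $G_i$, where $i\le d$, is counted $n=d-i+1$ times. Moreover,
$$ng^{-d}=g^{1-i}\cdot ng^{-n}\le\frac{g^{1-i}}{e\ln g}.$$
Consequently,
$$L+1\le\frac{g^3}{e\ln g}\Psi+4\gamma g\sum_{j=0}^Lg^{-j}w(G_j),$$
where, with $w(G_{-1})=0$,
$$\Psi=\sum_{i=0}^Lg^{-i}\big(w(G_i)-w(G_{i-1})\big)=\Big(1-\frac1g\Big)\sum_{j<L}g^{-j}w(G_j)+g^{-L}w(G_L).$$
Since $1-1/g\le\ln g$, we have $E[\Psi]\le\rho L\ln g+\rho+c'$. Take expectations, divide by $L+1$, and let $L\to\infty$. The result contradicts (3.4). □

## 4 Matching upper bounds

### 4.1 The primal-dual ordering

For $f=2$ the following bound is stated without proof in [13]. We include the standard argument (cf. [7]) for completeness.

**Theorem 4.1.** *Every unit-cost covering instance of frequency $f$ has an $f$-competitive ordering.*

*Proof.* Give every element the value $0$. Raise the values of the uncovered elements at a common rate until some set containing an uncovered element has total value $1$. Append one such set, and repeat. No set ever has total value above $1$.

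Let $\ell=\mathsf{cost}(k)$, and consider the moment when the $\ell$th set is appended. The first $\ell-1$ sets cover fewer than $k$ elements; let $y$ be their total value. All other elements have the maximum value, which is positive. So any $k$ elements have total value above $y$, and $\mathsf{Opt}(k)>y$. Since $\ell-1\le fy$, integrality gives $\ell\le f\,\mathsf{Opt}(k)$. □

### 4.2 Doubling with pruning

We keep the geometric budgets of [13] and change the augmentation step.

---

**Algorithm 1** PRUNEDDOUBLING, with integer budgets $1\le t_1\le t_2\le\cdots$ tending to infinity

1. Initialization: $S_0=\emptyset$.
2. Iteration $j$: Let $Q_j$ be a family of at most $t_j$ sets with maximum benefit. Call a family $N$ *sufficient* if $\mathsf{ben}(S_{j-1}\cup N)\ge\mathsf{ben}(Q_j)$.
   - (a) If some family of at most $3t_j/4$ sets is sufficient, let $N_j$ be such a family.
   - (b) Otherwise, let $N_j$ be a smallest sufficient subfamily of $Q_j$.

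   Set $S_j=S_{j-1}\cup N_j$.
3. Output: List the sets in order of first appearance, followed by any unused sets.

---

Let $a_j=t_j-|N_j|\ge0$ be the saving in iteration $j$.

**Lemma 4.1.** *If the frequency is $f$, then $a_i+a_{i+1}+\dots+a_{i+f}\ge t_i/4-f$ for every $i\ge1$.*

*Proof.* Write $t=t_i$. We may assume that $t>4f$ and that the sum is below $t/4$. Then all of the iterations $i,\dots,i+f$ use step (b). In each of them, $N_j$ is disjoint from $S_{j-1}$ by minimality.

Let $Z$ be the family of sets that belong to at least two of $Q_i,\dots,Q_{i+f}$. Each set of $Z$ lies in $Q_j\setminus N_j$ for one of these $j$, so $|Z|<t/4$. Define
$$X=\mathsf{cov}(S_i)\setminus\mathsf{cov}(S_{i-1}),\qquad D=|X\setminus\mathsf{cov}(Z)|,\qquad D_j=|X\setminus\mathsf{cov}(Q_j)|.$$
An element covered by all $f+1$ families is covered by $Z$, by the pigeonhole principle. Since $Q_i$ covers $X$,
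$$D\le D_{i+1}+\dots+D_{i+f}.\tag{4.1}$$

Let $q=\lfloor t/2\rfloor$. *Every family $Y$ of at most $q$ sets covers fewer than $D$ elements outside $\mathsf{cov}(S_i)$.* Otherwise $\mathsf{ben}(S_{i-1}\cup Z\cup Y)\ge\mathsf{ben}(S_i)$ and $|Z\cup Y|\le3t/4$, so iteration $i$ would have used step (a). Taking $Y=\emptyset$ shows that $D>0$.

Now fix $j$ with $i<j\le i+f$. Since $S_{j-1}$ covers $X$,
$$\mathsf{ben}(S_{j-1}\cup Q_j)\ge\mathsf{ben}(Q_j)+D_j .$$
Choose $Y\subseteq Q_j$ with $|Y|=q$, which is possible because $|Q_j|>3t_j/4$. Delete from $Q_j$ a uniformly random subfamily of $Y$ of size
$$r_j=\min\big(q,\lfloor qD_j/D\rfloor\big).$$
Only elements of $\mathsf{cov}(Y)\setminus\mathsf{cov}(S_i)$ can be lost from $\mathsf{cov}(S_{j-1}\cup Q_j)$, and each is lost with probability at most $r_j/q$. The expected loss is thus at most $Dr_j/q\le D_j$. Some deletion therefore leaves a sufficient family, and $a_j\ge r_j$.

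By (4.1), $\sum_jr_j\ge q-f\ge t/4-f$. □

**Theorem 4.2.** *Every unit-cost covering instance of frequency $f$ has a $(4-2^{-f-1})$-competitive ordering and an $(e-e^{-f}/8)$-competitive random ordering.*

*Proof.* Let $\tau=\mathsf{Opt}(k)$, and let $m$ be the first index with $t_m\ge\tau$. Then
$$\mathsf{cost}(k)\le\sum_{j\le m}(t_j-a_j).$$

*Deterministic case.* Take $t_j=2^j-1$. Then $\tau\ge2^{m-1}$ and $\sum_{j\le m}t_j=2^{m+1}-2-m$. If $m>f$, Lemma 4.1 with $i=m-f$ gives
$$\mathsf{cost}(k)\le2^{m+1}-2^{m-f-2}\le(4-2^{-f-1})\tau .$$
If $m\le f$, the same inequalities hold without using any savings.

*Randomized case.* Take $t_j=\lfloor e^{j-1+U}\rfloor$, with $U$ uniform in $[0,1)$. Then $e^{m-1+U}=\tau e^{U'}$, where $U'$ is also uniform in $[0,1)$. Hence
$$E\Big[\sum_{j\le m}e^{j-1+U}\Big]=E\Big[\frac{e\tau e^{U'}-e^U}{e-1}\Big]=e\tau-1 .$$
If $\tau<e^f$, this is at most $(e-e^{-f})\tau$.

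Otherwise $m>f$. Rounding down the first $f$ budgets saves, in expectation,
$$\int_1^{e^f}\frac{x-\lfloor x\rfloor}{x}\,dx\ge\sum_{n=2}^{\lfloor e^f\rfloor}\frac1{2n}\ge\frac{f-1}2 .$$
The sum $\sum_{j\le m}a_j$ is nonnegative, so it is at least half the bound of Lemma 4.1 for $i=m-f$. Also, $t_{m-f}\ge\tau e^{-f}-1$. Therefore
$$E[\mathsf{cost}(k)]\le e\tau-1-\frac{f-1}2-\Big(\frac{\tau e^{-f}-1}8-\frac f2\Big)\le\Big(e-\frac{e^{-f}}8\Big)\tau .\qquad\square$$

### 4.3 A deterministic solution in the plane

The randomized ratio $e$ of [13] matches Theorem 3.3. To match it deterministically, we divide the points into color classes that share the cost of the optimal trees almost equally. Each class then uses a different shift of the geometric sequence of budgets.

We use a theorem of Gilbert and Pollak [8]. On each edge of a Euclidean minimum spanning tree in the plane, place the rhombus with angles $60^\circ$ and $120^\circ$ that has this edge as its long diagonal. Then these rhombi have disjoint interiors. In particular, the edges lying in a rectangle with longer side $\sigma$ have squared lengths summing to $O(\sigma^2)$.

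**Lemma 4.2.** *Given $\zeta\in(0,1)$ and minimum spanning trees of $n$ finite point sets inside a square of side $2$, the square can be partitioned into rectangular cells so that:*

1. *for each tree $T$, the edges inside any one cell have total length at most $\zeta w(T)$;*
2. *the cell boundaries and the tree edges that cross them have total length $O(n^2/\zeta)$.*

*Proof.* Start with the whole square. While some rectangle violates (1), cut it perpendicularly to its longer side, within the middle third of that side. Let $\sigma$ be the length of that side. A uniformly random such cut crosses an edge of length $\ell$ inside the rectangle with probability at most $3\ell/\sigma$. So we can choose a cut that avoids all points and crosses such edges of total length $O(n\sigma)$.

Aspect ratios stay at most $3$, and each cut multiplies areas by at most $2/3$. Hence $\sigma=O((2/3)^{d/2})$ at recursion depth $d$. The process ends, since a violating rectangle must contain an edge. At most $n/\zeta$ rectangles are cut at each depth, and summing over the depths gives (2). □

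**Lemma 4.3.** *For every integer $m\ge1$ and all $g>1$ and $\theta>0$, there is a constant $c$ with the following property. In a planar instance of diameter $1$, let $T_0,T_1,\dots$ be rooted trees such that each $T_i$ is a minimum spanning tree of its vertices and $w(T_i)\le g^i$. Then the points can be colored with $m$ colors so that, for every $i$ and every color, the points of $T_i$ of that color lie on a rooted tree of length at most $(1/m+4\theta)g^i+c$.*

*Proof.* Choose an integer $q\ge1$ such that $\sum_{j\le i-q}g^j\le\theta g^i$ for all $i$, and an integer $W\ge q$ with $2q/W\le\theta$. Let $\zeta>0$ be a small constant, and put $\zeta_b=\zeta/(b+1)^2$. For each $b\ge0$, let $P_b$ be the partition given by Lemma 4.2 with parameter $\zeta_b$ for the trees $T_i$ with $(b-1)W\le i<(b+1)W$.

Give every cell of every partition a uniformly random color. For $b\ge1$, also give every cell of $P_b$ a uniformly random *switch time* in $\{(b-1)W+1,\dots,bW\}$. All choices are independent.

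For a point $p$, let $\chi_i(p)$ be the color of the cell containing $p$ that has switched most recently by time $i$. If none has switched, use its cell in $P_0$. The final color of $p$ is $\chi_j(p)$, where $T_j$ is the first tree containing $p$. Points in no tree are colored arbitrarily.

Fix a color $a$ and an index $i$, and let $bW\le i<(b+1)W$. A *region* is the intersection of a cell of $P_b$ with a cell of $P_{b+1}$. The function $\chi_i$ is constant on each region. Mark a region if $\chi_i=a$ on it, or if one of its two cells has its switch time in $(i-q,i]$. No other partition has switch times in this range. So every point of $T_i$ with final color $a$ lies in a marked region or in some $T_j$ with $j\le i-q$.

Take the union of the following three graphs:

1. the trees $T_j$ with $j\le i-q$;
2. the edges of $T_i$ that lie inside a marked region;
3. a minimum spanning tree on the root and the endpoints of the edges of $T_i$ that join different regions.

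This union connects all the required points to the root. Indeed, from a point of $T_i$ in a marked region, follow $T_i$ toward the root until reaching the root or an edge that leaves the region.

Graph 1 has length at most $\theta g^i$.

For graph 3, the boundaries of $P_b$ and $P_{b+1}$, the edges of $T_i$ crossing them, and one segment from the root form a connected network. Its length is $O(W^2(b+2)^2/\zeta)$. Doubling and shortcutting it gives a tree on the required input points of at most twice this length. This bound is quadratic in $i$, so it is at most $\theta g^i+c$ for a suitable $c$.

For graph 2, each region is marked with probability at most $1/m+\theta$, so the expected length is at most $(1/m+\theta)g^i$. The marks of two regions are independent unless the regions share a cell. By Lemma 4.2(1), the variance of the length is therefore at most $2\zeta_bg^{2i}$. By Chebyshev's inequality, the length exceeds $(1/m+2\theta)g^i$ with probability at most $2\zeta_b/\theta^2$.

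Over all $i$ and $a$, these probabilities sum to at most $4mW\zeta/\theta^2$. Choose $\zeta$ so that this is below $1$. Then some coloring satisfies all the bounds. □

**Theorem 4.3.** *For every $\epsilon>0$, rooted $k$-MST in the Euclidean plane admits the deterministic ratio $e+\epsilon$ with an additive term.*

*Proof.* Scale the diameter to $1$, and let $g=e^{1/m}$. Let $T_i$ be a rooted tree with as many points as possible subject to $w(T_i)\le g^i$, chosen to be a minimum spanning tree of its vertices. Color the points with colors $0,\dots,m-1$ by Lemma 4.3.

In step $i=0,1,\dots$, buy a rooted tree of length at most $(1/m+4\theta)g^i+c$ that contains as many points of color $i\bmod m$ as possible. Append edges of this tree one at a time, each attaching a new point, until all its points are attached.

Given $k$, let $i\ge0$ be least with $g^i\ge\mathsf{Opt}(k)$. Then $T_i$ has at least $k$ points, and $g^i\le g\,\mathsf{Opt}(k)+1$. Every color is served in one of the steps $i,\dots,i+m-1$. After these steps, the solution has at least as many points of each color as $T_i$ has. Since $g^m=e$ and $g-1\ge1/m$,
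$$\mathsf{cost}(k)\le\Big(\frac1m+4\theta\Big)\frac{g^{i+m}}{g-1}+c(i+m)\le(1+4\theta m)\,e\,g^i+c(i+m).$$
The last term is at most $\theta g^i+c'$, for a constant $c'$ depending only on $m$ and $\theta$. Take $m$ large and then $\theta$ small. □

## 5 Concluding Remarks

Small items affect these problems in different ways. For set cover of frequency $f$, unit costs lower the constants of [13] only by amounts exponentially small in $f$, and the gap between deterministic and randomized solutions persists for large $f$. For $k$-MST in the plane, that gap disappears once an additive term is allowed.

Several values remain undetermined. The randomized ratio for unweighted vertex cover lies between $e/(e-1)$ and $2$. We do not know $\rho_f$ exactly for any $f\ge3$. Without an additive term, the deterministic ratio for $k$-MST in the plane lies between $e$ and $4$. Our constructions do not address the median problems of [13].

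## References

[1] N. Alon and Y. Azar. On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry*, 10:113–121, 1993.

[2] S. Arora. Polynomial time approximation schemes for Euclidean TSP and other geometric problems. In *IEEE FOCS*, pages 2–11, 1996.

[3] J. Baligács, B. Bosek, Y. Disser, A. E. Feldmann, G. Gutowski, K. Kępińska, P. Putra, and A. Zych-Pawlewicz. Online and incremental fractional vertex cover on trees. In *ESA*, 2026. arXiv:2608.24630.

[4] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.

[6] W. Dai. Some results on incremental vertex cover problem. In *Algorithmic Aspects in Information and Management*, 2010.

[7] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *Journal of Algorithms*, 53:55–84, 2004.

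[8] E. N. Gilbert and H. O. Pollak. Steiner minimal trees. *SIAM Journal on Applied Mathematics*, 16:1–29, 1968.

[9] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4:369–384, 1991.

[10] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11:542–571, 1994.

[11] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[12] L. Kozma. The price of incrementality in $k$-center clustering. arXiv:2606.08713, 2026.

[13] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39:3633–3669, 2010.

[14] Y. Wang and S. C.-W. Wong. Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm. In *ICALP*, 2015. Preliminary version: arXiv:1305.1694.
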